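# The Cost of Lazy Lookahead: OMv and Path-Comparison Lower Bounds for Graphs with Expensive-to-Evaluate Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Lazy planners save collision checks by searching ahead over edges they have not yet evaluated. Lazy Receding-Horizon A\* (LRA\*) looks $\alpha$ edges ahead. Its running-time bound on a graph with $n$ vertices, $m$ edges and degree $d$ is $O(nd^\alpha\log n+m)$. We ask whether another algorithm can make as few evaluations with less search.

Assuming the Online Matrix-Vector (OMv) conjecture, we show that on directed graphs the exponent $\alpha$ is optimal, up to an additive constant and an $n^{o(1)}$ factor, when $n^{\Omega(1)}\le d^{\alpha-7}\le\sqrt n$. This holds for all algorithms that evaluate edges outward from the source, even with randomization and polynomial preprocessing. When $d=n^{\Omega(1)}$, it also holds for deterministic algorithms that evaluate edges anywhere. The bound extends to a trade-off between running time and extra evaluations.

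Without any conjecture, we show that a deterministic outward algorithm that accesses weights only by comparing paths needs $\Omega(n^3)$ comparisons to match the evaluations of LazySP. This bound is tight.

## 1 Introduction

A roadmap planner spends its time on two tasks: testing edges for collision, and searching the graph to decide which edge to test next. Lazy algorithms shift work from the first task to the second.

Mandalika, Salzman and Srinivasa (2018) control this shift with a lookahead $\alpha$. Their algorithm LRA\* ranges from Lazy Weighted A\* (Cohen, Phillips and Likhachev 2014) at $\alpha=1$ to LazySP (Dellin and Srinivasa 2016) at $\alpha=\infty$. They show that a larger lookahead never adds evaluations, and their Lemma 6 bounds the running time by $O(nd^\alpha\log n+m)$.

This is an upper bound for one algorithm. It leaves open whether the factor $d^\alpha$ is the price of the saved evaluations or only of the way LRA\* repairs its tree. One might hope to reduce it to $d^{\alpha/2}$ by meeting in the middle, or to remove it by preprocessing the roadmap.

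We show that the factor is inherent, under the assumptions below. The main idea is that LRA\* keeps one path per vertex, so an edge that is never evaluated can still cut off other branches of its tree. With this effect, a lookahead of $\alpha$ tests about $d^\alpha$ entries of a Boolean matrix for each candidate edge. Our contributions are as follows.

1. We construct directed graphs on which keeping up with LRA\* requires answering online matrix queries (Section 5).

2. Assume the OMv conjecture, and let $0<\varepsilon<\gamma\le 1/2$, $d\ge3$ and $d^{\alpha-7}\ge n^\gamma$. We prove that no algorithm stays within $n^{1-\gamma-\varepsilon}$ evaluations of LRA\* while running in time $O(n^{1+\gamma-\varepsilon})$ (Section 6.2). This covers randomized algorithms that evaluate outward from the source and, for $d\ge n^\varepsilon$, all deterministic algorithms.

3. For deterministic outward algorithms in the path-comparison model, we prove unconditionally that matching LazySP costs $\Theta(n^3)$. We also prove that matching LRA\* requires an exponential dependence on $\alpha$ (Section 6.3).

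These bounds concern an additive number of extra evaluations. They do not exclude fast algorithms that evaluate a constant factor more edges.

## 2 Related Work

Earlier lower bounds for lazy search count evaluations or concern one particular algorithm. Haghtalab et al. (2018) determine the worst-case number of evaluations when edges are blocked independently at random. Mandalika et al. (2019) exhibit graphs on which LazySP performs quadratically many rewires, but their Generalized Lazy Search (GLS) solves these graphs in near-linear time. We know of no published superlinear time bound for all algorithms that meet a given evaluation guarantee.

The closest such bounds are for shortest paths under edge deletions (Roditty and Zwick 2004; Henzinger et al. 2015; Probst Gutenberg, Vassilevska Williams and Wein 2020). We borrow their device of staggering weights so that queries become relevant one round at a time. Henzinger, Paz and Sricharan (2022) prove OMv bounds for dynamic problems on graphs of constant degree. These results do not apply directly to a planner, which chooses its own deletions and reports no intermediate distances.

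The APSP and 3SUM hypotheses and some hinted variants of OMv were recently refuted (Alman and Vassilevska Williams 2026). To our knowledge the OMv conjecture itself remains open (see, e.g., Abboud et al. 2026).

The path-comparison model is due to Karger, Koller and Phillips (1993), who proved a cubic bound for all-pairs shortest paths. Hershberger, Suri and Bhosle (2003) applied it to replacement paths. Our Theorem 2 adapts the argument of Karger et al., which hides one short two-edge path from all other comparisons.

## 3 Algorithmic Background

### 3.1 Lazy Shortest Paths

We are given a directed graph $G$ with positive lazy weights $\hat w$, a source $s$ and a target $t$. A hidden *world* declares each edge *free* or *blocked*. Evaluating an edge reveals which it is. The *current graph* is $G$ without the edges found to be blocked. We write $w^*$ for the length of a shortest free $s$–$t$ path.

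The *degree* $d$ bounds in-degrees and out-degrees separately. The count of ancestors in Lemma 6 of Mandalika et al. (2018) needs only this.

### 3.2 LRA\*

LRA\* keeps a tree in the current graph, rooted at $s$, with one node per reached vertex. The *label* of a node is the length of its tree path. This path consists of a *head* of edges verified to be free, followed by a *tail* of at most $\alpha$ unevaluated edges. The *frontier* consists of the nodes whose tail has exactly $\alpha$ edges, together with $t$ if it is reached.

Before each evaluation, LRA\* restores the following invariant. If $x$ is a non-frontier node and $(x,y)$ is an edge of the current graph, then $y$ is in the tree and
$$\mathrm{label}(y)\le \mathrm{label}(x)+\hat w(x,y).$$
It then selects a frontier node $z$ minimizing $\mathrm{label}(z)+h(z)$ and evaluates the first edge of its tail. Here $h\ge0$ is a consistent heuristic with $h(t)=0$. The search ends when the tree path to $t$ is verified.

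We write $E_\alpha$ for the set of edges evaluated. Our results hold for every such heuristic, including $h=0$, and every tie-breaking rule. By LazySP we mean the case $\alpha=\infty$.

### 3.3 Online Matrix-Vector Multiplication

In the OMv problem we are given an $N\times N$ Boolean matrix $M$, followed by $N$ vectors. Each product $Mv$ must be output before the next vector arrives. The *OMv conjecture* states that, for every $\delta>0$, no algorithm with error probability at most $1/3$ does this in time $O(N^{3-\delta})$.

**Fact 1** (Henzinger et al. 2015, Section 2.2). *Under the OMv conjecture, for every $\delta>0$, no algorithm preprocesses $M$ in polynomial time and then computes the Boolean products $u^{\mathsf T}Mv$ for $N$ online pairs $(u,v)$ in total time $O(N^{3-\delta})$ with error probability at most $1/3$.*

## 4 Problem Formulation

An algorithm *solves* an instance if it returns an $s$–$t$ path whose edges it has verified to be free, and it has found a blocked edge on every shorter $s$–$t$ path. We require this only when a free path exists. We assume that no edge is evaluated twice.

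An algorithm is *forward* if it evaluates $(x,y)$ only after verifying a free path from $s$ to $x$. This is what we meant above by evaluating outward from the source. The class includes LRA\*, GLS with the forward selector, and every algorithm that grows a verified shortest-path tree.

Except in Section 6.3, algorithms run on a word RAM and weights are polynomially bounded integers. An algorithm may first *preprocess* everything except the world, in polynomial time and without evaluations. Preprocessing is not charged. Afterwards, an evaluation counts as one step.

A deterministic algorithm has *time $T$ and excess $k$ over lookahead $\alpha$* if it solves every instance within $T$ steps and $|E_\alpha|+k$ evaluations. A randomized algorithm must do so with probability at least $1/2$ on each instance.

## 5 Shadowed Butterfly Graphs

### 5.1 Construction Details

Fix $d\ge3$ and an integer $\Delta=d_1\cdots d_\rho\ge4$ with $2\le d_i\le d$. Let $H$ be a bipartite graph of maximum degree at most $\Delta$. Its sides are $A$ (*rows*) and $B$ (*columns*), with $|A|=|B|=\nu$. A *query* is a pair $U\subseteq A$, $V\subseteq B$. A *hit* is an edge of $H$ between $U$ and $V$.

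We build a graph $G(H)$ that can encode $\Delta$ queries. It has three parts.

**The core.** A *butterfly* has layers $0,\dots,\rho$, each a copy of $[d_1]\times\dots\times[d_\rho]$. A tuple in layer $i-1$ has an edge to every tuple in layer $i$ that agrees with it outside coordinate $i$. Each of the $\Delta$ *inputs* in layer $0$ is thus joined to each of the $\Delta$ *outputs* in layer $\rho$ by exactly one path.

Every row and every column has its own butterfly. Every column $b$ also has a *ring*, which is a directed cycle on vertices $y(b,1),\dots,y(b,\Delta)$. There are two kinds of *link* edges:

- The $i$-th output of the butterfly of $b$ has a link to $y(b,i)$.
- Each edge $\{a,b\}$ of $H$ gives one link from an output of the butterfly of $a$ to the ring of $b$. Distinct edges of $H$ use distinct outputs and distinct ring vertices.

**The drain.** This is a directed path ending at $t$. Every edge described below as going to the drain enters it at a separate vertex.

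**The backbone.** This consists of $\Delta$ *rounds* in series, starting at $s$. Round $r$ has three consecutive pieces.

1. A chain of $3\nu$ *switches*. Each row has a *row switch*, and each column has a *shadow switch* and an *exit switch*. The switch between consecutive chain vertices $x,x'$ has two further vertices, a *pivot* $p$ and a *gate* $g$. Its edges are the *bypass* $(x,x')$, the *entry* $(x,p)$, the *return* $(p,x')$, the *outlet* $(p,g)$, and a *spill* from $g$ to the drain.

2. An *anchor path* through $\lceil 2\nu/(d-1)\rceil$ new vertices, the *anchors*, and then one final vertex. The pivot of every row switch and shadow switch of the round receives one *door* edge from an anchor. Each anchor has at most $d-1$ doors. The final vertex has a *toll* edge to the drain.

3. A *rail*, which is a path of $\nu+1$ edges leading to the next round, or to a dead end if $r=\Delta$. Its interior vertices are $q(b,r)$ for $b\in B$. Each has a *finish* edge to the drain.

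Round $r$ is attached to the core as follows. The gate of the row or shadow switch of $z\in A\cup B$ has an *onward* edge to the $r$-th input of the butterfly of $z$. The pivot of the exit switch of $b$ receives an *exit edge* from $y(b,r)$. Its gate has an onward edge to $q(b,r)$.

The graph has degree at most $d$ and $O(\nu\Delta\rho)$ vertices.

**Weights.** Put $D=2\Delta+3$ and give each edge a *level*:

| Edge | Level |
|---|---|
| door of a row switch in round $r$ | $D-2r$ |
| door of a shadow switch in round $r$ | $D-2r-1$ |
| exit edge of round $r$ | $2r$ |
| spill | $D-1$ |
| rail edge | $D+1$ |
| any other edge | $0$ |

Every door has level between $2$ and $D-2$. Let $L=3m+1$, where $m$ is the number of edges of $G(H)$. A bypass has weight $3$, and any other edge of level $\ell$ has weight $L\ell+1$.

The level of a path is the sum of the levels of its edges. By the choice of $L$, a path of smaller level is shorter. The backbone reaches the chain and anchor path of round $r$ at level
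$$\lambda_r=(r-1)(\nu+1)(D+1).$$

### 5.2 World Description

Queries $(U_1,V_1),\dots,(U_\Delta,V_\Delta)$ determine which switches are *open*. In round $r$, the open switches are

- the row switches of the rows in $U_r$,
- the exit switches of the columns in $V_r$, and
- the shadow switches of the columns **not** in $V_r$.

All other switches are *closed*.

In the *standard world* of these queries, the blocked edges are the entries of open switches, the outlets of closed switches, and all doors, tolls and finish edges.

Suppose that query $r$ has exactly one hit $\{a^*,b^*\}$. The *hit world* for round $r$ is obtained by unblocking two edges of that round: the door of $a^*$ and the finish edge of $b^*$. The other queries may be arbitrary.

The *trunk* $\Pi_r$ is the backbone path from $s$ to the end of the anchor path of round $r$. It uses the bypass of each open switch, and the entry and return of each closed switch. It is free in both worlds. The set $S_r$ of *scheduled* edges consists of

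- the edges of $\Pi_r$,
- the blocked entries and outlets of rounds $1,\dots,r$, and the tolls of these rounds, and
- the finish edges and the doors of open switches of rounds $1,\dots,r-1$.

The set $S_r$ depends only on the first $r$ queries, and $S_r\subseteq S_{r+1}$.

### 5.3 Discussion—Why does a short lookahead suffice?

In a hit world, the solution passes through the door of $a^*$ and the ring of $b^*$. The other doors of round $r$ need not be evaluated. LRA\* must recognize this although it cannot see around a ring.

The shadow switches make this possible. If $b\notin V_r$, the unevaluated door of $b$ reaches every vertex of its ring at the same distance, and sooner than any row does. No tree branch then runs along this ring, so branches heading into it end before they reach the frontier. Only a hit produces a long branch.

An algorithm that keeps up with LRA\* cannot afford to try many doors or finish edges. The few that it tries must therefore point to the hit.

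## 6 Evaluations, Optimality and Complexity

We first determine which edges are evaluated in a hit world. We then derive the OMv bound and state the unconditional bounds. Proofs are given in Appendices B and C.

### 6.1 Edge Evaluations

The following is the only property of LRA\* that Theorem 1 uses.

**Lemma 1.** *Whenever LRA\* evaluates an edge, the tree path $Q$ of the selected node is a shortest path to that node in the current graph, and $\hat w(Q)\le w^*$.*

For the rest of this subsection, fix a hit world for round $r$. Set $\theta=0$ for a forward algorithm and $\theta=\lceil2\nu/(d-1)\rceil+1$ otherwise.

**Lemma 2.** *The shortest free $s$–$t$ path $P^*$ is unique and has level $\lambda_r+D$. It contains both unblocked edges and has at most $4\Delta$ edges outside $S_r$ and the drain. Any run that solves the instance evaluates all but at most $\theta$ edges of $S_r\cup P^*$.*

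**Lemma 3.** *If $\alpha\ge\rho+7$, then $E_\alpha\subseteq S_r\cup P^*\cup R^*$, where $R^*$ is the edge set of the ring of $b^*$. Moreover, $E_\infty\subseteq S_r\cup P^*$.*

Consider a run that solves the instance with at most $|E_\alpha|+k$ evaluations. By the two lemmas, at most $k+\Delta+\theta$ of them lie outside $S_r\cup P^*$. Adding the $4\Delta$ edges of Lemma 2 gives the following.

**Corollary 1.** *If $\alpha\ge\rho+7$, such a run evaluates at most $K=k+\theta+5\Delta$ edges outside $S_r$ and the drain. Both unblocked edges are among them.*

### 6.2 Optimality of the Exponent

**Theorem 1.** *Assume the OMv conjecture and fix $0<\varepsilon<\gamma\le1/2$. Let $d=d(n)\ge3$ and $\alpha=\alpha(n)\le\infty$ be computable in time polynomial in $n$ and satisfy $d^{\alpha-7}\ge n^\gamma$. Consider directed graphs with $n$ vertices and degree at most $d$. Time $O(n^{1+\gamma-\varepsilon})$ with excess $n^{1-\gamma-\varepsilon}$ over lookahead $\alpha$ is achieved*

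*(a) by no randomized forward algorithm, and*

*(b) if $d\ge n^\varepsilon$, by no deterministic algorithm.*

In particular, the running-time bound of LRA\* is close to the best possible.

**Corollary 2.** *Assume the OMv conjecture. Let $d\ge3$ and $\alpha$ be computable as above, with $d^{\alpha-7}=n^{\gamma+o(1)}$ for a constant $0<\gamma\le1/2$. For every $\varepsilon>0$, no forward algorithm that evaluates at most as many edges as LRA\* runs in time $O(n^{1-\varepsilon}d^{\alpha-7})$.*

The trade-off also bounds the total planning time.

**Corollary 3.** *Assume the OMv conjecture, fix $0<\varepsilon<\gamma\le1/2$, and let an evaluation cost $c=n^{2\gamma}$ steps. No forward algorithm has total planning time at most $c|E_\infty|+n^{1-\varepsilon}\sqrt c$ on all directed graphs of degree at most three.*

### 6.3 Complexity in the Path-Comparison Model

A *path-comparison algorithm* knows the graph, but accesses $\hat w$ only by comparing the lengths of two paths. The paths may have any endpoints, and weights are arbitrary positive reals. We call an instance *generic* if no two paths with at least one edge have the same length. Mandalika et al. (2018) make the same assumption when they prove edge optimality.

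**Theorem 2.** *Let ALG be a deterministic forward path-comparison algorithm.*

*(a) If ALG solves every generic instance with at most $|E_\infty|$ evaluations, it makes $\Omega(n^3)$ comparisons in the worst case.*

*(b) For every fixed $d\ge2$ there is a lookahead $\alpha=\Theta(\log n)$ with the following property. If ALG solves every generic instance of degree at most $d$ with at most $|E_\alpha|$ evaluations, it makes $\Omega(n^{3/2})=n\,d^{\Omega(\alpha)}$ comparisons in the worst case.*

A simple implementation shows that part (a) is tight.

**Lemma 4.** *LazySP has a path-comparison implementation with running time $O(nm+n^2\log n)$.*

## 7 Future Work

**Larger lookaheads.** Theorem 1 gives nothing beyond $n^{3/2}$, whereas Lemma 4 gives about $n^2$ on sparse graphs. The range $d^\alpha>\sqrt n$ is not settled here.

**Other edge selectors.** Outside the forward class, our proof needs determinism and polynomial degree. We do not know whether either restriction is necessary.

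**Geometric roadmaps.** Our graphs are directed and their weights are not Euclidean. Planar or sampled roadmaps may admit a better bound.

## Appendix A: Reduction Description

Let ALG have time $T$ and excess $k$ over a lookahead $\alpha\ge\rho+7$. Algorithm 1 uses one run of ALG on $G(H)$ to answer a batch of $\Delta$ queries online.

To *scan* a vertex of $H$ is to test its at most $\Delta$ edges against the current query, as received. The set $X$ holds the evaluated edges that are neither scheduled nor in the drain. Its capacity is the number $K$ of Corollary 1.

**Algorithm 1.**

1. Start ALG from its preprocessed state, paused, and set $X\gets\emptyset$. For $r=1,\dots,\Delta$, perform Steps 2–6.

2. Receive $(U_r,V_r)$. Scan every vertex of $H$ that has a round-$r$ switch whose entry or outlet is in $X$. Then remove these vertices from $U_r$ and $V_r$.

3. Set $X\gets X\setminus S_r$.

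4. Resume ALG. Answer its evaluations according to the standard world of the modified queries $1,\dots,r$ followed by empty queries. Add to $X$ each evaluated edge outside $S_r$ and the drain. Pause when ALG halts, has used $T$ steps in total, or requests an edge that would make $|X|>K$. Such a request stays pending.

5. Scan every row whose round-$r$ door is in $X$, and every column whose round-$r$ finish edge is in $X$.

6. Report whether a scan in this round found a hit.

**Lemma 5.** *Algorithm 1 takes time $O(T+\Delta\nu+\Delta^2K)$ and never reports a false hit. If a query has exactly one hit, it is reported*

- *always, if ALG is deterministic, and*
- *with probability at least $1/2$, if ALG is forward, $K\le\nu$, and the queries are independent of its random choices.*

## Appendix B: Proofs to Sections 6.1 and 6.2

**Proof of Lemma 1.** Let $z$ be the selected vertex. Let $Q'$ be any path in the current graph from $s$ to a vertex $z'\in\{z,t\}$.

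Apply the invariant along $Q'$. Every vertex up to and including the first frontier vertex $y$ is in the tree, with label at most the length of the corresponding prefix. Such a vertex $y$ exists, since $z'$ is a frontier vertex whenever it is in the tree. By the selection rule and consistency,
$$\hat w(Q)+h(z)\le\mathrm{label}(y)+h(y)\le\hat w(Q')+h(z').$$
Taking $z'=z$ shows that $Q$ is shortest. Taking $Q'$ to be a shortest free $s$–$t$ path shows that $\hat w(Q)\le w^*$. ∎

**Proof of Lemma 2.** Let $P^*$ follow the trunk to the round-$r$ door of $a^*$. It then takes this door, the outlet, the onward edge, the butterfly of $a^*$ and the link to the ring of $b^*$. It follows the ring to $y(b^*,r)$. Finally it takes the exit edge, the outlet, the onward edge, the finish edge and the drain.

This path is free and has level $\lambda_r+(D-2r)+2r=\lambda_r+D$. It has at most $\rho+\Delta+7\le4\Delta$ edges outside the trunk and the drain.

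Consider any free $s$–$t$ path of level at most $\lambda_r+D$. It can get from the backbone to the core or the drain only by way of the unblocked door. After this door, a spill or a rail edge would exceed its level. It therefore enters the drain by the unblocked finish edge, and it reaches $q(b^*,r)$ through the exit switch of $b^*$. The entry of that switch is blocked, so the path comes from the ring of $b^*$.

The path can enter the core only once, so it agrees with $P^*$ from the door on. Before the door, the trunk is the unique shortest free route. Thus $P^*$ is the unique optimum, and a solving run evaluates all its edges.

A solving run must also evaluate any edge that is the only blocked edge of an $s$–$t$ path shorter than $P^*$. We give such a path for each blocked edge of $S_r$. Let $r'\le r$ be the round of the edge.

- *Entry of an open switch.* Replace its bypass in $P^*$, of weight $3$, by the entry and return, of total weight $2$.
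- *Outlet of a closed switch.* Take the trunk, the outlet, the spill and the drain. The level is $\lambda_{r'}+D-1$.
- *Toll, or finish edge with $r'<r$.* Take the trunk, this edge and the drain. The level is at most $\lambda_r$.
- *Door of an open switch with $r'<r$.* Take the trunk, the door, the outlet, the spill and the drain. The level is at most $\lambda_{r'}+2D-3$. This is less than $\lambda_r+D$, because $\lambda_r-\lambda_{r'}\ge D+1$.

The remaining edges of $S_r\setminus P^*$ lie on the anchor path of round $r$, which has $\lceil2\nu/(d-1)\rceil+1$ edges. A forward run evaluates these too. It must evaluate the toll of round $r$, and every path to that toll contains the whole anchor path. ∎

**Proof of Lemma 3.** Put $Z=S_r\cup P^*\cup R^*$. Suppose that LRA\* evaluates an edge outside $Z$. Let $e$ be the first such edge and $Q$ the tree path selected for it.

By Lemma 1, $Q$ is shortest in the current graph and has level at most $\lambda_r+D$. Its head consists of free edges of $Z$. Either $Q$ ends at $t$, or it has $\alpha$ edges from $e$ on. We show that neither is possible.

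*Step 1. The path $Q$ follows the trunk to a round-$r$ door of an open switch, and $e$ is this door or a later edge.*

This is clear if the head contains the unblocked door. Otherwise the head is a prefix of $\Pi_r$, so $e$ is an unscheduled edge leaving a vertex of $\Pi_r$. Apart from the doors in question, there are three possibilities:

- The bypass of a closed switch is longer than its free entry and return.
- The door of a closed switch leads back to an earlier vertex of the trunk.
- The first rail edge of round $r$ brings the level to $\lambda_r+D+1$.

None of these can lie on $Q$.

*Step 2. After this door, $Q$ visits no vertex of $\Pi_r$. It also uses no spill, no rail edge and no exit edge of a later round.*

After the door, the level is at least $\lambda_r+D-2r-1\ge\lambda_r+2$. Every vertex of $\Pi_r$ has a free path of level at most $\lambda_r$, so visiting one would contradict that $Q$ is shortest. A spill or rail edge adds at least $D-1$, and a later exit edge adds at least $2r+2$. Either would take the level above $\lambda_r+D$.

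Consequently, for as long as it continues, $Q$ takes the outlet, the onward edge, a path through a butterfly, and a link into the ring of some column $b$.

*Step 3. If $Q$ enters this ring, then either the door is that of $a^*$ and $b=b^*$, or $b\notin V_r$ and $Q$ takes no ring edge there.*

An open shadow switch leads only to its own column, which is not in $V_r$. An open row switch belongs to a row of $U_r$. So if $b\in V_r$, the first alternative holds by uniqueness of the hit.

Suppose $b\notin V_r$. The round-$r$ shadow switch of $b$ is then open. Its door is not in $Z$, so it is still in the current graph. Through the trunk, this door and the butterfly of $b$, the current graph reaches every vertex of the ring by a path of the same length, say $\ell$.

The path $Q$ arrives at the ring with length at least $\ell$. Indeed, it uses either the same door or a row door, whose level is higher. Continuing along a ring edge would give length greater than $\ell$, so $Q$ would not be shortest.

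*Step 4. The end of $Q$.*

If $Q$ leaves the ring, it does so by an exit edge of a round $r'\le r$. That exit switch is open, since otherwise its pivot would lie on $\Pi_r$. By Step 2, $Q$ can continue only to the gate and then to $q(b,r')$.

Suppose $Q$ reaches $q(b,r')$. For $r'<r$ this vertex lies on $\Pi_r$, so $r'=r$ and hence $b\in V_r$. By Steps 2 and 3, $Q$ is then a prefix of $P^*$. This contradicts $e\notin Z$.

Thus $Q$ ends no later than the gate of the exit switch. In particular, it does not end at $t$. If $Q$ uses a ring edge, all its edges before the exit edge lie in $P^*\cup R^*$, so it has at most two edges from $e$ on. Otherwise its edges from $e$ on are among the door, the outlet, the onward edge, $\rho$ butterfly edges, the link, the exit edge and a second outlet. These are at most $\rho+6<\alpha$ edges, a contradiction.

For $\alpha=\infty$, repeat the argument with $Z=S_r\cup P^*$. The conclusion that $Q$ does not end at $t$ is already a contradiction. ∎

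**Proof of Lemma 5.** Label every edge with its type, round and vertex of $H$ during preprocessing. Its status and its membership in $S_r$ can then be found in constant time. The simulation costs $O(T)$ in total, and each round costs a further $O(\nu+K\Delta)$. Only hits found by a scan are reported.

The answers given to ALG always agree with the standard world currently in use. Passing from round $r-1$ to round $r$ changes only the round-$r$ entries and outlets of vertices in the modified query. None of these edges has been evaluated, since otherwise Step 2 of Algorithm 1 would have removed its vertex.

Let query $r$ have a unique hit. If an endpoint of the hit is removed, its scan finds the hit. Otherwise the modified query has the same unique hit, which defines a hit world.

Suppose that ALG, with the same random choices, meets its guarantee in that world. The simulated run agrees with this run up to the first request for one of the two unblocked edges. By Corollary 1, this request occurs within $T$ steps and is among the first $K$ requests outside $S_r$ and the drain. It is therefore served in round $r$ or earlier. Its edge is not in $S_r$, so it is still in $X$, and Step 5 finds the hit.

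A deterministic algorithm meets its guarantee in every hit world. This proves the first case.

Now let ALG be forward and $K\le\nu$. To evaluate a switch edge of a later round, ALG would first have to verify the $\nu+1$ rail edges of the current round. All of them would be in $X$, which is impossible. Hence no query is ever modified. The hit world is then independent of the random choices of ALG, and the guarantee holds there with probability at least $1/2$. ∎

**Proof of Theorem 1.** Suppose that such an algorithm ALG exists. We contradict Fact 1. The notations $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

*Parameters.* Given an $N\times N$ matrix $M$, set $n=\lceil CN^2\log N\rceil$ for a large absolute constant $C$. Put
$$Y=n^{\gamma-\varepsilon/2},\qquad j=\lfloor\log_dY\rfloor,\qquad \Delta=d^{\,j}\lfloor Y/d^{\,j}\rfloor .$$
Then $Y/2<\Delta\le Y$, and $4\le\Delta\le N$ for large $N$. The number $\Delta$ is a product of $\rho\le j+1$ integers in $[2,d]$. Since $Y<d^{\alpha-7}$, we have $\rho\le\alpha-7$. Also $\rho\le\log_2N$.

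*The graph.* Cut every row and every column of $M$ into $\lceil N/\Delta\rceil$ segments of at most $\Delta$ entries. Let $A$ be the set of row segments and $B$ the set of column segments. Each 1-entry gives an edge of $H$ between the two segments containing it.

A pair $(u,v)$ becomes the query consisting of all segments of the selected rows and columns. This query has a hit exactly when $u^{\mathsf T}Mv=1$.

We have $\nu=N\lceil N/\Delta\rceil$ and $\nu\Delta\le2N^2$. So $G(H)$ has at most $n$ vertices, and we pad it with isolated vertices to exactly $n$.

Since $\nu=\tilde\Theta(n^{1-\gamma+\varepsilon/2})$ and $\gamma\le1/2$, both $k=n^{1-\gamma-\varepsilon}$ and $\Delta$ are $\tilde O(\nu n^{-\varepsilon})$. So is $\theta$, which is $0$ in case (a) and $O(\nu/d+1)$ in case (b). Hence
$$K=\tilde O(\nu n^{-\varepsilon}),$$
and $K\le\nu$ for large $N$.

*Isolating a hit.* We subsample in the manner of Valiant and Vazirani (1986). For each query, choose $i$ and $i'$ independently and uniformly from $\{1,\dots,\lceil\log_2\nu\rceil+1\}$. Keep each element of $U$ with probability $2^{-i}$ and each element of $V$ with probability $2^{-i'}$.

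For a set of size $x\in[1,\nu]$, one of the available rates $p$ satisfies $1/4<xp\le1/2$. At that rate, exactly one element survives with probability at least $xp(1-xp)\ge3/16$.

Apply this first to the rows of $U$ that have a neighbor in $V$, and then to the neighbors in $V$ of the surviving row. A query with a hit is thus turned into a query with exactly one hit with probability $\Omega(1/\log^2N)$. Subsampling creates no hits.

*The simulation.* Run $\Theta(\log^3N)$ independent copies of Algorithm 1, each with its own preprocessing and subsampling. Answer 1 if any copy reports a hit. After every $\Delta$ queries, return each copy to its preprocessed state by undoing its writes, which at most doubles its running time.

By Lemma 5, a suitable number of copies makes each answer wrong with probability at most $1/(3N)$. All answers are then correct with probability at least $2/3$.

Preprocessing is polynomial. Using $\gamma>\varepsilon$, the amortized time per query is
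$$\tilde O\!\left(T/\Delta+\nu+K\Delta\right)=\tilde O\!\left(n^{1-\varepsilon/2}+n^{1-\gamma+\varepsilon/2}+n^{1-\varepsilon}\right)=\tilde O(N^{2-\varepsilon}).$$
The total time is $\tilde O(N^{3-\varepsilon})$, contradicting Fact 1. ∎

**Proof of Corollary 2.** We may assume $\varepsilon<\gamma$. Apply Theorem 1(a) with $\gamma-\varepsilon/4$ and $\varepsilon/4$ in place of $\gamma$ and $\varepsilon$. ∎

**Proof of Corollary 3.** By Lemmas 2 and 3, a forward run that solves a hit world evaluates every edge of $E_\infty$. In such a world, the assumed planning time leaves room for at most $n^{1-\gamma-\varepsilon}$ further evaluations and at most $n^{1+\gamma-\varepsilon}$ other steps. The proof of Theorem 1 uses the guarantee of ALG only in hit worlds. It therefore applies with $d=3$ and $\alpha=\infty$. ∎

## Appendix C: Proofs to Section 6.3

We first show that matching the number of evaluations of LazySP forces their order.

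**Lemma 6.** *Fix an acyclic graph with generic weights. Suppose a deterministic forward algorithm solves every world that has a free $s$–$t$ path with at most $|E_\infty|$ evaluations. Then in these worlds it evaluates the same edges as LazySP, in the same order.*

**Proof.** Suppose the two have agreed so far, and let $Q$ be the shortest $s$–$t$ path in the current graph. Consider the world in which all unevaluated edges are free. There LazySP evaluates just the remaining edges of $Q$. The algorithm must evaluate these too, so it can evaluate nothing else. Its next edge $(x,y)$ therefore lies on $Q$.

Since the algorithm is forward, $x$ has been reached by verified edges. LazySP verifies only prefixes of shortest paths, and a verified prefix stays shortest when blocked edges are deleted. So some shortest path to $x$ is verified. By genericity it is the prefix of $Q$. Hence $(x,y)$ is the first unevaluated edge of $Q$. ∎

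**Proof of Theorem 2.** (a) Take vertices $s,t$ and $s_r,a_i,f_i,b_j,c_r$ for $r,i,j\in[N]$, so that $n=5N+2$. Put $\kappa=N+2$. The edges have the following *coarse* and *fine* values and status.

| Edge | Coarse | Fine | Status |
|---|---|---|---|
| $(s,s_r)$, $(b_j,c_r)$, $(f_i,t)$ | $0$ | $0$ | free |
| $(a_i,b_j)$ | $0$ | $3\cdot5^j$ | free |
| $(s_r,a_i)$ | $\kappa^2r+i$ | $0$ | blocked |
| $(s_r,f_i)$ | $\kappa^2r+\kappa r+i$ | $0$ | blocked |
| $(s_r,c_r)$ | $\kappa^2r+N+1$ | $0$ | free |
| $(c_r,t)$ | $\kappa r$ | $0$ | blocked |
| $(s,t)$ | $\kappa^3$ | $0$ | free |

Let $o$ be a topological numbering of the vertices. For a sufficiently large $\Lambda$, give an edge $(x,y)$ the weight
$$\Lambda\,(2^{o(y)}-2^{o(x)})+5^{N+1}\cdot\mathrm{coarse}+\mathrm{fine}.$$
Call these the *base* weights. For a triple $(r,i,j)$, the *modified* weights lower the fine values of both $(a_i,b_j)$ and $(b_j,c_r)$ by $2\cdot5^j$. All weights remain positive.

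*Which comparisons change.* Apart from the edge $(s,t)$, the coarse sum of an $s$–$t$ path has the following digits in base $\kappa$:

- $(r,r',i)$ for a path through $s_r,a_i,b_j,c_{r'}$;
- $(r,r,i)$ for the path through $s_r,f_i$;
- $(r,r,N+1)$ for the path using the edge $(s_r,c_r)$.

A path through $b_j$ has fine sum $3\cdot5^j$, $5^j$ or $-5^j$, according to whether it contains zero, one or two lowered edges. Every other $s$–$t$ path has fine sum $0$.

The $\Lambda$ term of a path determines its pair of endpoints. It therefore decides every comparison between paths with different pairs of endpoints.

Given two distinct paths with the same endpoints, extend them to $s$–$t$ paths by a common prefix and suffix. If the coarse sums differ, they decide the comparison. Otherwise the extensions pass through two different vertices among $f_i,b_1,\dots,b_N$, for some $i$. Their edges at these vertices are not shared, so they belong to the original paths. Since $0<5^j\le3\cdot5^j<5^{j+1}$, the paths are ordered as in this list of vertices, unless one of them contains both lowered edges.

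Thus all these weightings are generic. Moreover, the modification for $(r,i,j)$ changes a comparison only if one of the compared paths contains both $(a_i,b_j)$ and $(b_j,c_r)$. We then say that the comparison *touches* the triple. A comparison touches at most two triples.

*The order of LazySP.* LazySP repeatedly discovers the first blocked edge of the current shortest path. Under the base weights it discovers, for $r=1,\dots,N$ in turn,
$$(s_r,f_1),\ (s_r,a_1),\ \dots,\ (s_r,f_N),\ (s_r,a_N),\ (c_r,t).$$
This follows by induction. When the pair with indices $r,i$ is due, the least coarse sum of a surviving path has digits $(r,r,i)$. Among these paths the one through $f_i$ is shortest. After the last pair, the least coarse sum has digits $(r,r,N+1)$.

Under the modified weights for $(r,i,j)$, the order is the same until that pair is due. Then the path through $s_r,a_i,b_j,c_r$ has negative fine sum, so $(s_r,a_i)$ is discovered before $(s_r,f_i)$.

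*Conclusion.* Run ALG with the base weights. If some triple is never touched, ALG makes the same run under the modified weights for that triple. By Lemma 6 the two runs must differ. Hence all triples are touched, which takes at least $N^3/2$ comparisons.

(b) Replace each vertex by a $d$-ary in-tree and a $d$-ary out-tree with a common root, each of depth $O(\log N)$. Attach the original edges to distinct leaves. The new edges are free and have coarse and fine values $0$. Define the weights from a topological numbering of the new graph.

This graph has degree at most $d$ and $n=\Theta(N^2)$ vertices. Its $s$–$t$ paths correspond one-to-one to the original ones, and every vertex lies on such a path. The argument of part (a) therefore applies unchanged.

All paths have $O(\log n)$ edges. Once $\alpha$ exceeds this bound, $t$ is the only possible frontier node, so LRA\* coincides with LazySP in every world. Hence ALG makes at least $N^3/2=\Omega(n^{3/2})$ comparisons. ∎

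**Proof of Lemma 4.** Let $W$ be the set of vertices reached by verified edges, and suppose $t\notin W$. Each $x\in W$ has a verified path, of length $g(x)$, that is shortest in the current graph.

Split a shortest $s$–$t$ path at its last vertex in $W$. This shows that LazySP may next evaluate an unevaluated edge $(x,y)$ with $x\in W$ and $y\notin W$ that minimizes
$$g(x)+\hat w(x,y)+\mathrm{dist}_{G-W}(y,t).$$
Every evaluated edge starts in $W$, so these keys change only when $W$ grows. That happens at most $n$ times.

Each time, run Dijkstra's algorithm backward from $t$ in $G-W$ and rebuild a heap of the keys, in time $O(m+n\log n)$. Each blocked edge then costs one heap deletion. Every comparison is between the lengths of two paths, and the total time is $O(nm+n^2\log n)$. ∎
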